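# Logarithmic Rank Is the Price of Coherent Fluctuations Without Fine-Tuning in the Balanced State

Claude

*Autonomous unpublished manuscript*

## Abstract

In a balanced network of $N$ neurons with low-rank structure, incomplete recurrent alignment converts microscopic fluctuations into macroscopic ones of amplitude $N^{-1/2}$. We determine when this amplitude can reach order one without fine-tuning. We study tanh rate networks in a balanced state, meaning that the effective-feedforward input is small and that neurons either stay balanced or stay saturated. For any structure of bounded strength and rank $o(\log N)$, and all but a vanishing fraction of external drives, we prove that macroscopic rates averaged over one time constant have vanishing fluctuations after a transient. For $D=O(\log N)$ populations we bound the amplitude by $3^DN^{-1/2+o(1)}$. The base 3 is sharp. Every smaller base is attained by a feedforward cascade of recurrent inhibitory populations, for all values of its nonzero mean couplings, and most drives, within a tolerance independent of $N$. If the structure is strong enough, then at any time after a short transient, with high probability, one population rate closely follows a process whose covariance is an explicit combination of single-neuron autocorrelations. Given microscopic fluctuations in the first population, the threshold for order-one coherent fluctuations is $\tfrac12\log_3N$ populations.

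# Introduction

The theory of dynamic balance explains how strongly coupled networks sustain irregular activity without precise adjustment of their parameters [1]. Population rates settle where recurrent input cancels the external drive, while random connections keep single neurons fluctuating [2]. The same cancellation suppresses shared fluctuations [3]. This makes it hard for a balanced network to generate the coherent variability seen in cortex.

One way around the difficulty is to read out microscopic activity along one direction and feed it into an orthogonal direction, where no strong feedback opposes it [4–7]. Fluctuations of order one result. However, the feedback and the external drive along that direction must both be very small. In a dense network the required precision is $N^{-1/2}$.

Landau and Sompolinsky [8] introduced incomplete recurrent alignment to escape such tuning. With $\hat V$ the matrix of overlaps between the left and right singular vectors of the structured connectivity, they derived the macroscopic covariance

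$$\hat C(\tau)=\frac{C(\tau)}{N}\left([\hat V\hat V^T]^{-1}-I\right),\tag{1}$$

where $C$ is the single-neuron autocorrelation. The mechanism is generic, but its variance is of order $1/N$. It reaches order one only when a singular value of $\hat V$ falls to $N^{-1/2}$, and the drive must then be tuned again. The motivating question therefore remains: can a balanced state turn its microscopic fluctuations into order-one coherent activity when its parameters are specified only to fixed precision?

Here we show that the answer depends on the rank. It is negative at every fixed rank, and at every rank $o(\log N)$. It becomes positive at logarithmic rank, and for networks of populations we find the exact leading constant. The mechanism is that the drive selects which populations saturate. For most drives, the populations that remain balanced have a coupling matrix with an exponentially small singular value. We prove a version of Eq. (1) for this state, at amplitudes up to order one and with no upper limit on time.

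Section I defines the model. Section II gives the upper bounds. Section III constructs networks that attain them. Section IV explains why these networks lack some connections. The longer proofs are in the Appendix.

# Results

## I. Model

We use the rate network of [8],

$$\dot h=-h+(M+J)r+\sqrt N\,Uf,\qquad M=\frac{1}{\sqrt N}U\Sigma V^T,\qquad r_i=\phi(h_i),$$

with $\phi=\tanh$. The $N\times D$ matrices $U,V$ satisfy $U^TU=V^TV=NI$, and $\Sigma$ is diagonal. The usual choice of $J$ is Gaussian, but we need only a bound on its operator norm. We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the root mean square of a vector of neuronal variables, or the operator norm of a matrix.

Let $\hat r=U^Tr/N$, $\hat V=U^TV/N$ and $V_\perp=V-U\hat V$. The dynamics split exactly as $h=Ux+z$, where

$$\dot x=-x+\lambda(A\hat r+f)+\eta,\qquad \dot z=-z+Jr.\tag{2}$$

Here $\lambda=\sqrt N$, $A=\Sigma\hat V^T$, and $\eta=\Sigma V_\perp^Tr/\sqrt N$ is the effective-feedforward input. We measure fluctuations through rates averaged over one time constant,

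$$\bar r(t)=\int_t^{t+1}\hat r(s)\,ds.$$

### A. Population Networks

A *population network* has $D$ populations of $n=N/D$ neurons. For neuron $i$ in population $a$ and neuron $j$ in population $b$,

$$M_{ij}=\frac{\sigma}{\sqrt n}\left(A_{ab}+v^{ab}_j\right),\qquad \sum_{j\in b}v_j^{ab}=0,$$

and the drive is $\sigma\sqrt n f_a$. The constant $\sigma\ge1$ sets the strength of the structure. The vectors $v^{ab}$ describe heterogeneous outgoing weights, which make the alignment incomplete.

For these networks we write $h_i=x_a+z_i$. We let $r_a\in\mathbb R^n$ be the rates of population $a$ and $\hat r_a$ their mean. Equation (2) holds with

$$\lambda=\sigma\sqrt n,\qquad \eta_a=\sigma\zeta_a,\qquad \zeta_a=\frac1{\sqrt n}\sum_bv^{ab}\cdot r_b.$$

### B. Balanced States and Fine-Tuning

**Definition 1.** A trajectory is in a *balanced state at level $L$* on a time interval if there are a set $S$ of neurons and signs $\varsigma_i$ such that, throughout the interval,

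$$\frac1N\sum_{i\in S}|h_i|\le L,\qquad \frac1N\sum_{i\notin S}|r_i-\varsigma_i|\le\frac L\lambda,\qquad |\eta|\le L.$$

In a population network, say that $b$ is *upstream* of $k$ if $b=k$ or a chain of nonzero entries of $A$ leads from $b$ to $k$.

**Definition 2.** Population $k$ is in a *balanced state at level $L$* on an interval if every population $a$ upstream of $k$ has $|\eta_a|\le L$ and satisfies one of the following throughout the interval:

- it is balanced: $|x_a|\le L$;
- it is saturated: $|\hat r_a-\varsigma_a|\le L/\lambda$ for a fixed sign $\varsigma_a$.

Classical balance is the case without saturation, which includes the coherent states of [4,5]. Allowing saturation adds semi-balanced states [9]. The bound on $\eta$ is the premise behind Eq. (1). Appendix A proves it for random $V_\perp$ on times $o(\log N)$, with $L=N^{o(1)}$.

We say that a behavior *requires fine-tuning* if it occurs for only a vanishing fraction of the drives in any region of fixed width.

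## II. Low Rank Requires Fine-Tuning

### A. Arbitrary Low-Rank Structure

**Theorem 1.** *For $B\ge1$ and $\delta\in(0,1]$ there is a constant $C$ with the following property. Consider Eq. (2) with any $U$ and with $\|A\|,\|J\|\le B$. Let $f$ be uniform on a subset of $\{|f|\le B\}$ whose volume is at least that of a ball of radius $\delta$. Fix $1\le L\le\lambda$, $T_0>0$ and $\theta\in(0,1)$.*

*Outside a fraction $\theta$ of drives, every trajectory that is in a balanced state at level $L$ on $[t_0,t_1]$, with $\|z(t_0)\|\le B$ and $|x(t_0)|\le B\lambda$, satisfies*

$$|\bar r(t)-\bar r(t')|\le\frac{C^D}{\theta}\left[\left(\frac L\lambda\right)^{1/4}+e^{-T_0}\right]\qquad\text{for }t,t'\in[t_0+T_0,\ t_1-1].$$

Suppose that $D=o(\log N)$, $L\le N^{1/4}$ and $T_0/D\to\infty$. Then the bound vanishes, even if $\theta$ tends to zero sufficiently slowly. No stability assumption is made, and the alignment matrix may be singular. At these ranks, order-one fluctuations of $\bar r$ require fine-tuning however the structure is designed.

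The proof, in Appendix B, compares volumes. A fluctuating balanced state traces a curve of approximate solutions of the steady-state equation. There is not enough room in $D$ dimensions for many different drives each to have a long curve of this kind.

### B. Each Population Contributes at Most a Factor of Three

**Theorem 2.** *Consider a population network with $|A_{ab}|\le B$, where $B\ge1$. Let $f$ be uniform on a cube of half-width $\delta\le1$, and let $\theta\in(0,1)$. Outside a fraction $\theta$ of drives, whenever a population $k$ is in a balanced state at level $L$ on $[t_0,t_1]$,*

$$|\bar r_k(t)-\bar r_k(t')|\le\frac{20BD^4}{\theta\delta}\,\frac{3^DL}{\lambda}\qquad\text{for }t,t'\in[t_0,\ t_1-1].\tag{3}$$

*For states without saturated populations, the statement holds with $3^D$ replaced by $1$.*

*Proof.* A *pattern* labels each population upstream of $k$ as balanced, saturated at $+1$, or saturated at $-1$. There are at most $3^D$ patterns for each $k$. Let $S$ and $S'$ be the balanced and saturated sets. The bound is immediate for $k\in S'$, so assume $k\in S$.

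Integrating Eq. (2) over a unit interval gives $|(A\bar r+f)_a|\le4L/\lambda$ for $a\in S$. Hence every coordinate of

$$A_{SS}\bar r_S+A_{SS'}\varsigma+f_S\tag{4}$$

has modulus at most $\varepsilon=5BDL/\lambda$. Put $s_0=\theta\delta/(2D^23^D)$. If $\varepsilon>s_0$, the right side of (3) exceeds 2 and there is nothing to prove.

Suppose $\varepsilon\le s_0$. If $A_{SS}$ has a singular value at most $s_0$, with unit left singular vector $u$, then (4) forces

$$|u\cdot(f_S+A_{SS'}\varsigma)|\le2\sqrt D\,s_0.$$

Some coordinate of $u$ has modulus at least $D^{-1/2}$, so this slab contains a fraction at most $2Ds_0/\delta$ of the cube. Discarding these slabs for all $k$ and all patterns removes a fraction at most $\theta$.

For the remaining drives, any realized pattern has $\|A_{SS}^{-1}\|\le1/s_0$. Subtracting (4) at two times gives $|\bar r_S(t)-\bar r_S(t')|\le2\sqrt D\,\varepsilon/s_0$, which implies (3). Without saturation there is only one pattern for each $k$. ∎

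The last statement shows that a linear chain of amplifiers cannot solve the problem, since it amplifies errors in the drive along with the fluctuations. Robust exponential gain must use many different saturation patterns.

## III. Saturation Amplifies Fluctuations Without Fine-Tuning

### A. A Folding Cascade

Fix $p\in(2,3)$, and put $\mu=p/(p-2)>3$. Let $[s]=\max(-1,\min(s,1))$. The map

$$s\mapsto ps-(p+\mu)[s]\tag{5}$$

sends $[-\mu,\mu]$ onto itself three times, with slopes $p,-\mu,p$. It magnifies small changes of $s$ while keeping $s$ in a fixed range.

We build this map into the balance equations. The populations are numbered $0,\dots,D-1$. Population 0 is the *source*, and also counts as relay 0. It is followed by blocks, each made of $m$ *folds* and then one *relay*.

In the nominal matrix $A^0$, every population has self-coupling $-1$. Suppose the relay preceding a block has rate $\varrho$, and label the folds of the block $1,\dots,m$. Set

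$$s_i=-\mu p^{i-1}\varrho-(p+\mu)\sum_{j<i}p^{i-1-j}\hat r_j,\qquad i=1,\dots,m+1.\tag{6}$$

The input from other populations is $s_i$ for fold $i$, and $s_{m+1}/(2\mu)$ for the relay. This defines the off-diagonal entries of $A^0$. All nonzero entries are negative. Since $s_{i+1}=ps_i-(p+\mu)\hat r_i$, the steady rates $\hat r_i=[s_i]$ iterate the map (5).

Call $A$ *admissible* if it has the same zero entries as $A^0$ and $|A_{ab}-A^0_{ab}|\le\delta$. The drive lies in $[-\delta,\delta]^D$. Define the steady rates recursively by

$$\rho_a=[s_a^*],\qquad s_a^*=\frac{1}{|A_{aa}|}\Big(f_a+\sum_{b<a}A_{ab}\rho_b\Big),$$

and let $S=\{a:|s_a^*|<1\}$ and $\chi=-A_{SS}^{-1}$.

We make two microscopic assumptions.

**(H1)** The blocks of $J$ satisfy $J^{ab}=0$ for $b>a$, and $\sum_b\|J^{ab}\|\le B$. Initially $\|z_a\|\le B$ and $|x_a|\le B\lambda$. Otherwise $J$ and the initial state are arbitrary. Both are fixed independently of $v$.

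**(H2)** For $b<a$ with $A^0_{ab}\ne0$, the vector $v^{ab}$ consists of $n$ i.i.d. variables minus their empirical mean. These variables are centered, bounded by $1/5$, and have variance $\beta_{ab}^2$. Different vectors are independent. All other $v^{ab}$ vanish.

For example, each population can be a Gaussian random network of any fixed gain. We write $\beta$ for the value of $\beta_{ab}$ on the projection from the source to the next relay. For $\delta\le1/10$, every structured synapse is inhibitory.

### B. Fluctuation Balance at Order One

**Theorem 3.** *For every $\gamma\in(2,3)$ one can choose $p,m,\delta$ and a constant $C_0$, all independent of $n$ and $D$, so that the following holds. Given $B,T\ge1$ and $\theta\in(0,1)$, there are positive constants $\kappa_0,c,C,n_0$. Let $n\ge n_0$, let $\sigma\ge1$, let $A$ be admissible, and choose an amplitude*

$$n^{-1/2}<\kappa\le\min\{\kappa_0,\ \gamma^{D-1}n^{-1/2}\}.$$

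*Outside a fraction $\theta$ of drives there is a relay $k$, depending only on $A,f,\kappa,n$, for which the process*

$$Z(t)=\frac1{\sqrt n}\sum_{a\in S}\chi_{ka}\zeta_a(t)$$

*has the following properties under (H1) and (H2).*

*(i) For every $t_*\ge(\log n)^2$, with probability at least $1-\theta$ over $v$, population $k$ is in a balanced state at level $C\sigma\log n$ on $[t_*,t_*+T]$, and throughout this interval*

$$|\hat r_k(t)-\rho_k-Z(t)|\le C\kappa\left(\sigma^{-1}+n^{-c}\right).\tag{7}$$

*(ii) At all times $Z$ is centered, $\mathbb EZ(t)^4\le C_0\kappa^4$, and*

$$\mathbb E\,Z(t)Z(t')=\sum_bK_b\,\mathcal C_b(t,t'),\qquad K_b=\frac1n\sum_{a\in S}\chi_{ka}^2\beta_{ab}^2,\qquad K_0\ge\frac{\beta^2\kappa^2}{C_0}.\tag{8}$$

*Here $\mathcal C_b(t,t')=\mathbb E\,\delta r_b(t)\cdot\delta r_b(t')/n$, with $\delta r_b=r_b-\hat r_b\mathbf 1$, is the single-neuron autocorrelation of population $b$.*

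Equation (8) is the counterpart of Eq. (1) for the balanced populations, each with its own autocorrelation. Once $\gamma^{D-1}\ge\sqrt n$, we can take $\kappa=\kappa_0$, and the covariance does not shrink with network size.

The length of the cascade need not be tuned. The amplitude grows from one relay to the next, and $k$ is the first relay at which it reaches $\kappa$. A change of parameters only moves this relay along the cascade. The proof is in Appendix C.

### C. The Threshold

**Corollary 4.** *Let $D=(\vartheta+o(1))\log_3N$ with $\vartheta>0$.*

*(a) Consider any population networks with bounded $A_{ab}$ and any fixed tolerance on the drive. For all but a vanishing fraction of drives, a population in a balanced state at level $N^{o(1)}$ has $|\bar r_k(t)-\bar r_k(t')|\le N^{\vartheta-1/2+o(1)}$.*

*(b) For every $\epsilon>0$ there are cascades with a fixed tolerance and the following property. Fix $B,T,\theta$ and $\beta,\Delta>0$, assume (H1) and (H2), and let $\sigma$ be a sufficiently large constant. For large $N$, every admissible $A$, and all but a fraction $\theta$ of drives, some population $k$ is in a balanced state at level $N^{o(1)}$ and satisfies*

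$$|\bar r_k(t)-\bar r_k(t')|\ge c\,\min\{1,\ N^{\vartheta-1/2-\epsilon}\}$$

*with probability bounded away from zero. This holds for any two unit windows in an interval $[t_*,t_*+T]$, $t_*\ge(\log n)^2$, over which the averages of the source vector $\delta r_0$ differ by at least $\Delta$ in root mean square.*

The threshold is therefore $\vartheta=1/2$. The last hypothesis says that individual neurons of the source fluctuate. Appendix D proves the corollary and gives a source for which the hypothesis holds at all times.

## IV. Perturbing Every Coupling Removes the Gain

Theorem 3 keeps absent projections absent. Some restriction of this kind is necessary, unless the network has very many steady states.

For a general population network, call $\rho\in[-1,1]^D$ a *steady state* if $(A\rho+f)_a=0$ on $S=\{a:|\rho_a|<1\}$ and $\rho_a(A\rho+f)_a\ge0$ elsewhere. Its *gain* is $\|A_{SS}^{-1}\|$, taken to be zero if $S$ is empty.

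**Proposition 5.** *Let all $A_{ab}$ and $f_a$ be independent Gaussians with arbitrary means and standard deviation $\delta$. Then*

$$\mathbb E\sum_{\text{steady states}}\|A_{SS}^{-1}\|\le\frac{2D^{3/2}}{\delta}\ \mathbb E\,\#\{\text{steady states}\}.$$

If $D$ and the expected number of steady states are $N^{o(1)}$, then with high probability every gain is $N^{o(1)}$. This is far below the gain $\sqrt n$ required for coherence. The proof is in Appendix E.

## V. Discussion

A balanced network responds to its effective-feedforward input as it would to a change of drive of size $N^{-1/2}$. An order-one response therefore confines the drive to a slab of that width. A population network avoids fine-tuning by offering about $\sqrt N$ such slabs, one for each saturation pattern, so that most drives fall in one of them. Since $D$ populations have $3^D$ patterns, the threshold is $3^D\approx\sqrt N$.

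The results have several limits. The upper bounds do not concern oscillations that average out within one time constant, or dynamics that carry populations in and out of deep saturation. The cascade has no backward connections in either $M$ or $J$, and its tolerance shrinks as $\gamma$ approaches 3. Theorem 3 transfers whatever microscopic fluctuations are present. It applies to a Gaussian source, but we do not prove that such a source stays chaotic forever.

### Relationship to Previous Models of Dynamic Balance

The decomposition of the connectivity and the idea of fluctuation balance are due to Landau and Sompolinsky [8]. They also observed that drive into a non-aligned mode causes saturation. Theorem 1 shows that no other structure of fixed rank, with or without saturated neurons, removes the need for tuning in a balanced state.

Darshan, van Vreeswijk and Hansel [6] related large correlations to feedforward structure among spatial modes. Symmetry makes the drive to those modes vanish, which counts as tuning under our definition. The coherent regimes of [4,5,7] likewise have neither strong feedback nor strong drive along the coherent mode. Rigorous work on balanced limits [10] has focused on deterministic macroscopic equations.

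Amplification along feedforward chains is well known [11]. Baker, Zhu and Rosenbaum [9] showed that semi-balanced networks compute piecewise-linear functions. Repeated folding comes from the theory of deep networks [12], as does the growth of perturbations with depth [13]. A base-three count also appears in Mairal and Yu's analysis of the Lasso path [14]. Our volume argument is in the spirit of quantitative Sard theory [15], and Proposition 5 adapts an argument from smoothed analysis [16].

### Conclusion

A balanced state can turn microscopic fluctuations into order-one coherent ones with parameters of fixed precision, and logarithmic rank is the least at which it can do so. In our construction the saturated populations provide the robustness, and the balanced ones carry the fluctuations.

# Appendix

## Appendix A - The Size of the Effective-Feedforward Input

For bounded $X\subset\mathbb R^N$, let $w(X)=\mathbb E\sup_{a\in X}\mathbf g\cdot a/\sqrt N$, with $\mathbf g$ standard Gaussian. Let $\omega$ be a random vector with $\mathbb Ee^{\omega\cdot a}\le e^{B^2|a|^2}$ for all $a$. We use four standard facts [17].

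1. *Sudakov–Fernique.* A $K$-Lipschitz map multiplies $w$ by at most $K$.
2. *Gaussian concentration.* A union of $q$ subsets of $\{\|a\|\le1\}$ has width at most the largest of their widths plus $\sqrt{2\log q}$.
3. *Talagrand's comparison.* $\mathbb E\sup_{a\in X}\omega\cdot a/\sqrt N\le CB\,w(X)$.
4. *Dudley's bound.* If $X\subset\{\|a\|\le1\}$ has $\varepsilon$-nets of size $K\varepsilon^{-3}$ for all $\varepsilon\le1$, then $\mathbb P(\sup_X|\omega\cdot a|/\sqrt N>u)\le Ce^{-cu^2}$, with constants depending on $K$ and $B$.

**Lemma 6.** *Fix $U,J,z(0)$ with $\|J\|,\|z(0)\|\le B$. Drive $\dot z=-z+Jr$, $r=\phi(Ux+z)$, by a continuous path with $|x|\le N^2$. Then*

$$\mathbb E\sup_{x(\cdot)}\ \sup_{t\le T}\frac{|\omega\cdot r(t)|}{\sqrt N}\le C_Be^{BT}\sqrt{D\log N}.$$

*Proof.* Let $\mathcal X_t$ be the set of values of $z$ reachable by time $t$, and put

$$\mathcal R_t=\{\phi(Ux+z):|x|\le N^2,\ z\in\mathcal X_t\}\cup\{0\}.$$

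Cover the range of $x$ by $(3N^2)^D$ unit balls. By fact 1, each ball contributes a set of width at most $\sqrt D+w(\mathcal X_t)$. Fact 2 then gives $w(\mathcal R_t)\le w(\mathcal X_t)+C\sqrt{D\log N}$.

The integral equation for $z$ and fact 1 give $w(\mathcal X_t)\le B+B\int_0^tw(\mathcal R_s)\,ds$. Apply Grönwall's inequality, and then fact 3 to $\pm\omega$. ∎

The supremum includes the path produced by feedback, for every bounded drive. Suppose the columns of $V_\perp\Sigma$ are sub-Gaussian in the above sense, conditionally on $U,J,z(0)$. Markov's inequality then gives $|\eta|\le N^{o(1)}$ with high probability, provided $D=N^{o(1)}$ and $T=o(\log N)$.

## Appendix B - Proof of Theorem 1

Constants in this section depend only on $B$. Let $\varepsilon=(L/\lambda)^{1/4}+e^{-T_0}\le2$ and $y=x/\lambda$. On $[t_0,t_1]$, Eq. (2) gives $\|z\|\le B$, $|y|\le3B$ and $\|h\|\le4B\lambda$.

Define $R$ by $\dot R=-R+\hat r$ and $R(t_0)=\hat r(t_0)$. The vector $e=y-AR-f$ obeys $\dot e=-e+\eta/\lambda$, so

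$$|y-AR-f|\le C\varepsilon\qquad\text{for }t\ge t_0+T_0.\tag{9}$$

**A curve of approximate steady states.** Let $\mathcal Z=\{U^Tr'/N:r'\in[-1,1]^N\}$. This is a compact convex subset of the unit ball. Let $\pi$ be the nearest-point projection onto it. For $\rho'\in\mathcal Z$ and $t,s\in[t_0,t_1]$,

$$x(t)\cdot(\rho'-\hat r(s))\le2B+\frac1N\sum_i\big(|h_i(t)|-h_i(t)r_i(s)\big).$$

Neurons in $S$ contribute at most $2L$ to the average. For the others, use $|h|-h\tanh h\le1$ and Cauchy–Schwarz. Their contribution is at most

$$1+\|h(t)\|\Big(\frac1N\sum_{i\notin S}(r_i(t)-r_i(s))^2\Big)^{1/2}\le1+8B\sqrt{L\lambda}.$$

Since $R(t)$ is an average of values $\hat r(s)$, we obtain $y\cdot(\rho'-R)\le C\sqrt{L/\lambda}$ for all $\rho'\in\mathcal Z$.

Put $\mathbf p=y+R$. The projection inequality $(\mathbf p-\pi(\mathbf p))\cdot(R-\pi(\mathbf p))\le0$ gives

$$|R-\pi(\mathbf p)|^2\le y\cdot(\pi(\mathbf p)-R)\le C\varepsilon^2.\tag{10}$$

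The map $F(\mathbf p)=A\pi(\mathbf p)+\pi(\mathbf p)-\mathbf p$ is $(B+2)$-Lipschitz and does not depend on $f$. By (9) and (10), $|F(\mathbf p(t))+f|\le C\varepsilon$ for $t\ge t_0+T_0$. For a suitable $C_1$, the $\varepsilon$-neighborhood of this curve therefore lies in

$$\Omega_f=\{\mathbf p:\ |\mathbf p|\le C_1,\ |F(\mathbf p)+f|\le C_1\varepsilon\}.$$

**Comparison of volumes.** Let $b_D$ be the volume of the unit ball. Fubini's theorem gives

$$\mathbb E_f\operatorname{vol}\Omega_f\le b_DC_1^D(C_1\varepsilon/\delta)^D.$$

Outside a fraction $\theta$ of drives, the volume is at most this bound divided by $\theta$.

If two points of the curve are at distance $d$, its $\varepsilon$-neighborhood contains at least $d/(2\varepsilon)$ disjoint open balls of radius $\varepsilon$. Hence $d\le2\varepsilon(C_1^2/\delta)^D/\theta$. By (10), the oscillation of $R$ exceeds this bound by at most $C\varepsilon$. The identity $\bar r(t)=R(t+1)-R(t)+\int_t^{t+1}R$ completes the proof. ∎

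## Appendix C - Proof of Theorem 3

Constants $C_0$ depend only on $\gamma$. Constants $c,C$ may also depend on $B,T,\theta$, but never on $n,D,\kappa,\sigma,t_*$. We take $\kappa_0\le1$ and $n$ large.

### C1 - Static Gains

Choose $p\in(\gamma,3)$. Since $\mu>3$, we have $2p+\mu<\mu^2$. Write $w_a=-A_{aa}$, and $W_{ab}=A_{ab}/w_a$ for $b<a$. The weight of a directed path is the product of the entries of $W$ along it.

Let $\alpha_\ell$ be the sum of the weights of paths from relay $\ell-1$ to relay $\ell$ whose intermediate populations lie in $S$. Let $\tilde\alpha_\ell$ be the sum of their absolute values. If $A=A^0$ and $j$ folds of the block lie in $S$, then (6) gives

$$|\alpha_\ell|=\tfrac12\mu^jp^{m-j},\qquad \tilde\alpha_\ell=\tfrac12(2p+\mu)^jp^{m-j}.$$

At zero drive, (5) also keeps the nominal relay input in $[-\frac12,\frac12]$ for every $\varrho\in[-1,1]$. We can therefore choose $m$ large, and then $\delta\le10^{-4}$ small, so that for all admissible $A$ and all drives,

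$$4\le\gamma^{m+1}\le|\alpha_\ell|\le C_0,\qquad \tilde\alpha_\ell\le\tfrac12\alpha_\ell^2,\qquad |s_a^*|\le\tfrac34\ \text{ at every relay}.\tag{11}$$

These conditions involve one block at a time, so $\delta$ is independent of $D$.

Put $\Gamma_\ell=\prod_{i=1}^\ell|\alpha_i|$ and $\tilde\Gamma_\ell=\prod_{i=1}^\ell\tilde\alpha_i$. Then

$$\Gamma_\ell\le\tilde\Gamma_\ell\le2^{-\ell}\Gamma_\ell^2.\tag{12}$$

Let $\ell(a)$ be the block of population $a$, with $\ell(0)=0$. The entry $\chi_{ab}$ is $1/w_b$ times the sum of the weights of paths in $S$ from $b$ to $a$. Every path passes through all intervening relays, so

$$|\chi_{ab}|\le C_0\,\Gamma_{\ell(a)}/\Gamma_{\ell(b)}.\tag{13}$$

Likewise, the absolute weights of paths from any $b$ to $a$ that continue within $S$ sum to at most $C_0\tilde\Gamma_{\ell(a)}/\tilde\Gamma_{\ell(b)}$.

Let $\ell^*$ be the first block with $\Gamma_{\ell^*}\ge\kappa\sqrt n$. It exists by (11) and the assumption on $\kappa$. Let $k$ be its relay, so that $k\le C_0\log n$. From now on $a\le k$. Define

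$$d_a=\ell^*-\ell(a),\qquad \kappa_a=\Gamma_{\ell(a)}/\sqrt n.$$

Then

$$n^{-1/2}\le\kappa_a\le C_0\kappa\,4^{-d_a},\qquad 2^{-\ell(a)}\kappa_a\le C_0\kappa\,2^{-\ell^*}\le n^{-c}.\tag{14}$$

The last inequality uses $C_0^{\ell^*}\ge\kappa\sqrt n$ and $\kappa\le1$.

### C2 - Most Drives Avoid the Boundaries of Saturation

We show that, outside a fraction $\theta$ of drives,

$$\big||s_a^*|-1\big|\ge\nu_a:=c\,\big(1+\min\{\ell(a),d_a\}\big)^{-3/2}\qquad\text{for all }a\le k,\tag{15}$$

with $c\le1/4$. Relays satisfy this by (11).

Consider a fold $a$ in block $\ell$, and put $u_\ell=\log(\kappa\sqrt n/\Gamma_{\ell-1})$. The drives of earlier populations determine $u_\ell$, and $\ell\le\ell^*$ exactly when $u_\ell>0$. Given those drives, $s_a^*$ has density at most $1/\delta$. When $u_\ell>0$, the conditional probability of

$$\big||s_a^*|-1\big|<\theta'\big[\ell^{-3/2}+(1+u_\ell)^{-3/2}\big]$$

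is therefore at most $4/\delta$ times the right side.

The number $u_\ell$ falls by at least $\log4$ per block. For every drive, the right sides thus sum to at most $C_0\theta'$. For small $\theta'$, the expected number of violations is at most $\theta$. Finally $u_{\ell(a)}\le C_0(1+d_a)$, which proves (15). Fix a drive satisfying it.

### C3 - A Single Population

Assumptions (H1) and (H2) imply, at all times,

$$\|z_a\|\le B,\qquad \|\dot z_a\|\le2B,\qquad |x_a|\le C\lambda.\tag{16}$$

A fraction at most $4B^2/x_a^2$ of the neurons has $|z_i|>|x_a|/2$. With $\varsigma=\operatorname{sgn}x_a$, it follows that

$$|\hat r_a-\varsigma|\le10B^2/x_a^2,\qquad \|r_a-\varsigma\mathbf 1\|^2\le20B^2/x_a^2.\tag{17}$$

Write $\langle\cdot\rangle$ for a population average. At least three quarters of the neurons have $|z_i|\le2B$, so for every real $x$,

$$\langle\phi'(x+z_a)\rangle\ge\tfrac34e^{-2|x|-4B}.\tag{18}$$

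Equation (2) reads

$$\dot x_a=-x_a+\lambda w_a(\tilde s_a-\hat r_a),\qquad \tilde s_a=s_a^*+\sum_{b<a}W_{ab}(\hat r_b-\rho_b)+\frac{\zeta_a}{w_a\sqrt n}.\tag{19}$$

Call $a\in S$ *locked* when $|x_a|\le X_a:=7B\nu_a^{-1/2}$. Call $a\notin S$ *locked* when $\rho_ax_a\ge\lambda\nu_a/4$.

**Lemma 7.** *If $|\tilde s_a-s_a^*|\le\nu_a/4$ on an interval, then $a$ becomes locked within time $C_1\log(2/\nu_a)$, and stays locked for the rest of the interval.*

*Proof.* We use $w_a\ge1/2$. Suppose $a\in S$ and $x_a\ge X_a$. By (17), $\hat r_a\ge1-\nu_a/4$, while (15) gives $\tilde s_a\le1-3\nu_a/4$. Thus $\dot x_a\le-x_a-\lambda\nu_a/4$. The case $x_a\le-X_a$ is symmetric.

If $a\notin S$, then $\rho_a\dot x_a\ge-\rho_ax_a+3\lambda\nu_a/8$. In both cases, integrate the inequality starting from $|x_a|\le C\lambda$. ∎

For $a\in S$, define

$$G_a=\langle\phi'(h_a)\rangle,\qquad y_a=\frac{\langle\phi'(h_a)\dot z_a\rangle}{G_a}-x_a,\qquad \xi_a=\zeta_a+\frac{y_a}{\sigma}.$$

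While $a$ is locked, (15), (16) and (18) give

$$G_a^{-1}+|y_a|\le\exp\big[C(1+\ell(a))^{3/4}\big].\tag{20}$$

Let $P_a=n^{-1/2}\sum_{b\in S}\chi_{ab}\xi_b$ for $a\in S$, and $P_a=0$ otherwise. Let $e_a=\hat r_a-\rho_a-P_a$. On $S$ we have $P_a=\sum_{b<a}W_{ab}P_b+\xi_a/(w_a\sqrt n)$. Differentiating $\hat r_a=\langle\phi(x_a+z_a)\rangle$ therefore yields the exact equation

$$\frac{d\hat r_a}{dt}=\lambda w_aG_a\Big[P_a+\sum_{b<a}W_{ab}e_b-(\hat r_a-\rho_a)\Big],\qquad a\in S.\tag{21}$$

### C4 - Time Windows and Microscopic Inputs

Set $t_k=t_*$, $t_{a-1}=t_a-C_1\log(2/\nu_a)-1$, and $I_a=[t_a,t_*+T]$. By (15),

$$t_*-t_{a-1}\le C(1+d_a)\log(2+d_a).\tag{22}$$

In particular $t_{-1}\ge t_*-(\log n)^2\ge0$.

We claim that, with probability at least $1-\theta$, for all $a\le k$ and $t,t'\in I_{-1}$,

$$|\zeta_a(t)|\le C(1+\ell(a))\big(1+(t_*-t)_+\big),\tag{23}$$

$$|\zeta_a(t)-\zeta_a(t')|\le\log n\,\Big(\max_{b<a}\|r_b(t)-r_b(t')\|+\frac1n\Big).\tag{24}$$

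Because there are no backward connections, the trajectories of populations $b<a$ are independent of the vectors $v^{ab}$. Condition on those trajectories.

For any unit time interval, consider the vectors $\phi(x\mathbf 1+z_b(t))$ with $x\in\mathbb R$ and $t$ in the interval. This set has $\varepsilon$-nets of size $C\varepsilon^{-3}$. Indeed, (16) lets us use $C/\varepsilon$ times. At a fixed time the coordinates are monotone in $x$, so the squared distance between two such vectors is at most twice the difference of their means. Thus $C/\varepsilon^2$ values of $x$ suffice.

Hoeffding's lemma and fact 4 now give $\mathbb P(\sup|\zeta_a|>u)\le Ce^{-cu^2}$ on each unit interval. A union bound over populations and intervals proves (23) with probability at least $1-\theta/2$.

For (24), take nets of precision $n^{-2}$, which have polynomial size. By Hoeffding's inequality, with probability $1-o(1)$ every pair $r,r'$ of net points satisfies

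$$|v^{ab}\cdot(r-r')|/\sqrt n\le(\log n)^{3/4}\|r-r'\|.$$

Moving to a net point changes $\zeta_a$ by $O(n^{-3/2})$, and each population receives at most $m+1$ projections. This proves the claim. The rest of the proof of (i) is deterministic.

### C5 - Propagation Along the Cascade

Let $Q=\exp[(\log n)^{4/5}]$. It is $n^{o(1)}$, and it exceeds every fixed power of $\log n$ as well as the bound (20). Put $\varepsilon_a=\sup_{I_a}|e_a|$.

We prove by induction that $a$ is locked on $[t_a-1,t_*+T]$, and that

$$\varepsilon_a\le\mathbf 1_{a\in S}\sum_{b<a}|W_{ab}|\varepsilon_b+Q^{11}\frac{\kappa_a}{\sqrt n}.\tag{25}$$

If (25) holds up to $a$, then summing over paths and using (12) and (14) gives

$$\varepsilon_a\le C_0Q^{11}\sum_{b\le a}\frac{\tilde\Gamma_{\ell(a)}}{\tilde\Gamma_{\ell(b)}}\frac{\Gamma_{\ell(b)}}{n}\le Q^{12}\,2^{-\ell(a)}\kappa_a^2\le n^{-c}\kappa_a.\tag{26}$$

In deriving (25) we will use only $\varepsilon_b\le\kappa_b$ for $b<a$. Constants therefore do not accumulate along the induction.

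**Locking.** When the populations up to $b$ are locked, (13), (20) and (23) imply

$$|P_b(t)|\le C\kappa_b\big(1+(t_*-t)_+\big).\tag{27}$$

This uses the convergence of $\sum_\ell4^{-\ell}\exp[C(1+\ell)^{3/4}]$. On $I_{a-1}$, equations (14), (19), (22) and (23) then give

$$|\tilde s_a-s_a^*|\le C\kappa_a(1+d_a)^2\le C\kappa\,4^{-d_a}(1+d_a)^2.$$

For a sufficiently small $\kappa_0$, this is at most $\nu_a/4$ for every $a$. Lemma 7 locks population $a$ by time $t_a-1$.

If $a\notin S$, then (17) gives $\varepsilon_a\le Q/n$ and $\|r_a-\rho_a\mathbf 1\|\le Q/\sqrt n$. This proves (25) in that case.

**Tracking.** Suppose $a\in S$, and put $\tau=Q^2/\sqrt n$. The relaxation rate in (21) is at least $\sqrt n/(2Q)$. For $t\ge t_a-1+\tau$, the number $\hat r_a(t)-\rho_a$ is therefore within $1/n$ of a weighted average of

$$P_a+\sum_{b<a}W_{ab}e_b$$

over $[t-\tau,t]$. By (27), $|\hat r_a-\rho_a|\le Q\kappa_a$ at these times. The same bound holds for earlier populations by induction. It remains to estimate how much $P_a$ changes in time $\tau$.

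Take $t\in I_a$ and $t'\in[t-\tau,t]$. For $b\in S$ with $b\le a$, (16) gives $\|z_b(t)-z_b(t')\|\le Q^3\kappa_b$. By (18), the map $x\mapsto\langle\phi(x+z_b)\rangle$ has slope at least $1/Q$ on $[-X_b,X_b]$. Hence

$$|x_b(t)-x_b(t')|\le Q\big(|\hat r_b(t)-\hat r_b(t')|+\|z_b(t)-z_b(t')\|\big),$$

and so $\|h_b(t)-h_b(t')\|\le Q^5\kappa_b$. Combining this with the bound for saturated populations, $\|r_b(t)-r_b(t')\|\le Q^5\kappa_b$ for every $b\le a$.

The numbers $\kappa_b$ are nondecreasing in $b$. By (H1) and (24), both $\dot z_b$ and $\zeta_b$ therefore change by at most $Q^6\kappa_b$. Since $G_b\ge1/Q$, it follows that $|\xi_b(t)-\xi_b(t')|\le Q^9\kappa_b$ for $b\in S$. By (13), $|\chi_{ab}|\kappa_b\le C_0\kappa_a$, so

$$|P_a(t)-P_a(t')|\le Q^{10}\kappa_a/\sqrt n.$$

Substituting this into the weighted average proves (25).

**Conclusion of (i).** On $[t_*,t_*+T]$ all populations up to $k$ are locked. By (15), (17) and (23), population $k$ is in a balanced state at level $C\sigma\log n$. By (13), (14) and (20),

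$$|P_k-Z|\le\frac1{\sigma\sqrt n}\sum_{a\in S}|\chi_{ka}||y_a|\le\frac{C\kappa}{\sigma}.$$

Together with (26), this proves (7).

### C6 - The Covariance

Condition on all $v^{a'b'}$ with $a'<a$. This fixes the trajectories upstream of $a$, other than that of $a$ itself, and all the earlier processes $\zeta_{a'}$. The process $\zeta_a$ is then centered, with covariance

$$\sum_b\beta_{ab}^2\,\delta r_b(t)\cdot\delta r_b(t')/n.$$

Thus different $\zeta_a$ are uncorrelated, which gives the identity in (8).

Hoeffding's inequality gives $\mathbb E\zeta_a(t)^4\le C_0$. By (13), $n^{-1/2}\sum_a|\chi_{ka}|\le C_0\kappa$. Minkowski's inequality now bounds $\mathbb EZ(t)^4$.

Finally, relay 1 belongs to $S$. If $a$ denotes this relay, then $|\chi_{ka}|=\Gamma_{\ell^*}/(w_a|\alpha_1|)\ge\kappa\sqrt n/C_0$. This proves the lower bound on $K_0$. ∎

## Appendix D - The Threshold and a Fluctuating Source

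### D1 - Proof of Corollary 4

Part (a) follows from Theorem 2 with $\theta=1/\log N$.

For (b), choose $\gamma$ so that $\vartheta\log_3\gamma>\vartheta-\epsilon$, and take $\kappa=\min\{\kappa_0,\gamma^{D-1}/\sqrt n\}$. Let $\bar Z$ be the difference between the averages of $Z$ over the two windows. The source trajectory does not depend on $v$, and every $\mathcal C_b$ is a positive semidefinite kernel. Theorem 3(ii) therefore gives

$$\mathbb E\bar Z^2\ge\beta^2\Delta^2\kappa^2/C_0,\qquad \mathbb E\bar Z^4\le16C_0\kappa^4.$$

By the Paley–Zygmund inequality, $|\bar Z|\ge\beta\Delta\kappa/(2\sqrt{C_0})$ with probability at least some $p_0>0$. This $p_0$ depends only on $\gamma,\beta,\Delta$.

Apply Theorem 3 with $\theta$ reduced below $p_0/2$. Then choose $\sigma$ large enough that twice the error in (7) is at most half this lower bound on $|\bar Z|$. ∎

### D2 - A Source That Never Settles

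Divide the source into four equal groups, with $z=(u_1,-u_1,u_2,-u_2)$. Put

$$\psi(u)=\tfrac12[\phi(x_0+u)-\phi(x_0-u)].$$

A block-constant matrix $J^{00}$ of norm $2\sqrt2$ implements

$$\dot u_1=-u_1+2\psi(u_1)-2\psi(u_2),\qquad \dot u_2=-u_2+2\psi(u_1)+2\psi(u_2).$$

Start from $(u_1,u_2,x_0)=(1,0,0)$. Then $|u_i|\le4$ forever. At $x_0=\pm\frac12$ we have $\pm\hat r_0\ge\frac12\phi'(4.5)>2\delta$, so $|x_0|\le\frac12$ forever as well. Since $2\phi'(\frac12)>1$, the origin is repelling uniformly in $x_0$. Hence $(u_1,u_2)$ stays in a fixed annulus.

Its angular velocity is

$$2\,\frac{u_1\psi(u_1)+u_2\psi(u_2)+u_1\psi(u_2)-u_2\psi(u_1)}{u_1^2+u_2^2}.$$

The function $\psi$ is odd and increasing, with $0<\psi(u)/u\le1$ for $u\ne0$. This expression is therefore positive and at most 3. By compactness it is bounded below.

During a unit window centered on a time when the angle is $0$ or $\pi$, the angle moves by at most $3/2<\pi/2$ in either direction. On these windows $\psi(u_1)$ is bounded away from zero, with opposite signs. Since $2\psi(u_1)$ is the difference between the rates of the first two groups, there are fixed $T,\Delta>0$ for which every interval of length $T$ contains two windows as required in Corollary 4(b).

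## Appendix E - Proof of Proposition 5

Fix a saturation pattern with $S$ nonempty, and put $y=A\rho+f$. For fixed $A$, the map $(\rho_S,y_{S^c})\mapsto f=y-A\rho$ has Jacobian $|\det A_{SS}|$. Let $p_f$ be the density of $f$. For $\Phi\ge0$, the expected sum of $\Phi(A)$ over steady states with this pattern is

$$\int\mathbb E_A\big[\Phi(A)\,|\det A_{SS}|\,p_f(y-A\rho)\big]\,d\rho_S\,dy_{S^c}.$$

Fix $(\rho,y)$ and reweight the law of $A$ by $p_f(y-A\rho)$. The rows remain independent Gaussians. Their covariance is $\delta^2(I+\rho\rho^T)^{-1}\succeq\delta^2I/(1+D)$.

Let $d_i$ be the distance of row $i$ of $A_{SS}$ from the span of the other rows. Let $V_i$ be the volume those other rows span. Then

$$|\det A_{SS}|=d_iV_i,\qquad \|A_{SS}^{-1}\|\le\sum_i1/d_i.$$

Given the other rows, $d_i$ is the modulus of a Gaussian with variance at least $\delta^2/(1+D)$. Its conditional mean is therefore at least $\delta/(2\sqrt D)$. Under the reweighted law,

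$$\mathbb E\big[\|A_{SS}^{-1}\|\,|\det A_{SS}|\big]\le\sum_i\mathbb EV_i\le\frac{2D^{3/2}}{\delta}\,\mathbb E|\det A_{SS}|.$$

Integrate over $(\rho,y)$ and sum over patterns. ∎
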